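\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}
\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}
\newtheorem{remark}[definition]{Remark:}
\newtheorem{example}[definition]{Example:}}
\newenvironment{proof}{{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}

\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\inner}{\operatorname{int}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\AC}{\mathcal{A}}
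\newcommand{\DC}{\mathcal{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On the topology of the chain control sets of a linear control system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear control systems on connected Lie groups with finite semisimple center. Under the Lie algebra rank condition, all their chain control sets are topological manifolds with boundary. With no rank condition, if the chain control set through the identity is compact modulo the central subgroup $G^0$ of the drift, then it is homeomorphic to the product of $G^0$ and a closed ball. This is the case when $G^0$ is compact, when the group is nilpotent, and when the control range is small. For a locally controllable system on a semisimple group, every chain control set is homeomorphic to the product of a reductive subgroup and a closed ball with a closed part of its boundary removed. The proofs rest on a result for arbitrary smooth control-affine systems satisfying the rank condition: closed positively invariant sets are manifolds with boundary, and the compact ones that the controls can shrink to a point are balls.
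\end{abstract}

\section{Introduction}

Linear control systems were carried from Euclidean spaces to matrix groups by Markus \cite{Markus}, and to arbitrary connected Lie groups by Ayala and Tirao \cite{AyTi}. By a theorem of Jouan \cite{Jouan}, these systems and their projections to homogeneous spaces model all transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. Their recurrent behavior takes place in the chain control sets \cite{CK}. On a Euclidean space there is exactly one such set, and it is the sum of the central subspace of the drift and a compact convex set \cite{CSV}. On a Lie group, Da Silva \cite{DSchain} proved that the chain control set is unique and compact if the central subgroup $G^0$ of the drift is compact. Convexity is not available in this setting, and work on control sets has concentrated on their existence, number, openness, closedness and boundedness \cite{AyDS, ADJZ, DSAyGZ, DSsolv}.

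Our purpose is to find out what the chain control sets look like. Assume that the group $G$ has finite semisimple center, and let $E$ be the chain control set through the identity. We prove the following.
\begin{itemize}
\item Under the Lie algebra rank condition, every chain control set is a topological manifold with boundary, of the same dimension as $G$ (Theorem \ref{manifold}).
\item If $E/G^0$ is compact, then $E$ is homeomorphic to $G^0\times\B^d$, where $\B^d$ is a closed ball whose dimension is read off from the Lie algebra. No rank condition is needed. The hypothesis holds for every control range if $G^0$ is compact or $G$ is nilpotent, and it always holds for small control ranges. If $G$ is solvable, $E$ is in any case the product of $G^0$ and a manifold with interior $\R^d$ (Theorem \ref{main}).
\item If $G$ is semisimple and the system is locally controllable at the identity, every chain control set is homeomorphic to $L\times(\B^k\setminus Z)$. Here $L$ is the identity component of a Levi factor of a parabolic subgroup, and $Z$ is a closed subset of the sphere $\partial\B^k$ (Theorem \ref{semisimple}).
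\end{itemize}
We do not determine the homeomorphism type for every system covered by the first statement. For instance, semisimple groups with a large control range and no local controllability are left open.

The main tool concerns arbitrary smooth control-affine systems. Under the rank condition, we show that a closed positively invariant set is locally the epigraph of a continuous function, and that it is a ball if it is compact and can be shrunk to a point by the controls (Theorems \ref{epigraph} and \ref{ball}). The closest earlier results that we know are Gronski's classification of closed attainable sets in the plane \cite{Gronski}, Grasse's study of their boundaries \cite{Grasse}, and Davydov's theorem that for generic systems these boundaries are H\"older hypersurfaces \cite{Davydov}. The ball theorem also contains the result of Galashin, Karp and Lam \cite{GKL} that the totally nonnegative Grassmannian is a ball. A chain control set is in general not invariant in either time direction. However, for a linear system it is the preimage, under a submersion, of the product of a positively and a negatively invariant set, and the tool applies to each factor.

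Section 2 collects the background and proves the auxiliary facts on the central subgroup, on regular controls and on chains. Section 3 begins with the theorems on invariant sets and deduces the manifold property. It then treats locally controllable systems, and ends with the product decomposition over the central subgroup.

\subsection*{Notations}

Throughout, $G$ is a connected Lie group with identity $e$, radical $R$ and nilradical $N$. Their Lie algebras are $\fg$, $\fr$ and $\fn$. {\it We always assume that $G$ has finite semisimple center}, that is, that the center of $G/R$ is finite. Lie groups carry a left-invariant Riemannian distance, and $B_\varepsilon$ is the open ball of radius $\varepsilon$ about $e$. The closed unit ball of $\R^n$ is $\B^n$, and $\cong$ means homeomorphic. The boundary of a manifold may be empty.

\section{Preliminaries}

Here we fix the setting and prove the lemmas used in Section 3.

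\subsection{Subgroups induced by the drift}

A vector field $\XC$ on $G$ is {\it linear} if its flow $\varphi_t$ consists of automorphisms. Then $(d\varphi_t)_e=\rme^{t\DC}$ for a derivation $\DC$ of $\fg$. Let $\fg^+$, $\fg^0$ and $\fg^-$ be the sums of the generalized eigenspaces of $\DC$ for the eigenvalues with positive, zero and negative real part. Any $\DC$-invariant subspace $\mathfrak v$ is the direct sum of its intersections $\mathfrak v^+,\mathfrak v^0,\mathfrak v^-$ with them. Let $G^\pm$, $G^0$ and $G^{\pm,0}$ be the connected subgroups with Lie algebras $\fg^\pm$, $\fg^0$ and $\fg^\pm\oplus\fg^0$. One calls $G^0$ the {\it central subgroup}.

We use the following facts (see \cite[Proposition 2.9]{DS} and \cite[Section 2.1]{DSchain}). These subgroups are closed and $\varphi$-invariant, the groups $G^\pm$ are simply connected and nilpotent, and
$$G^{\pm,0}=G^\pm G^0=G^0G^\pm,\qquad G^\pm\cap G^{\mp,0}=\{e\}.$$
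In particular, $G^{+,0}\cap G^{-,0}=G^0$. As $t\to+\infty$, the maps $\varphi_t$ converge to $e$ uniformly on compact subsets of $G^-$. The group $G$ is {\it decomposable} if $G=G^-G^{+,0}$, or equivalently $G=G^+G^{-,0}$. Solvable groups are decomposable.

The next lemma is the common core of a reachability result of Ayala and Da Silva \cite{AyDSfinite} and of the chain transitivity of the drift on $G^0$, studied by Da Silva and Pariapaza Mamani \cite{DSPM}.

\begin{lemma}
\label{central}
For any $T>0$ and any neighborhood $V$ of $e$ in $G^0$, the sets
$$V_k:=V\varphi_T(V)\cdots\varphi_{(k-1)T}(V),\qquad k\geq1,$$
cover $G^0$.
\end{lemma}

\begin{proof}
Say that a connected Lie group with a flow of automorphisms has property (P) if it is covered by the sets $V_k$, for every neighborhood $V$ of its identity. This property passes to quotients. It also passes to extensions. Indeed, suppose that a closed connected invariant normal subgroup $P$ and the quotient by $P$ have (P). Then any element can be written as $v\varphi_{kT}(p)$ with $v\in V_k$ and $p\in P$. Since $p\in V_l$ for some $l$, the element lies in $V_k\varphi_{kT}(V_l)=V_{k+l}$.

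A linear flow with imaginary spectrum has an invariant flag, on whose successive quotients it preserves a norm. Hence it has (P), and so does any flow with imaginary spectrum on a connected abelian group. Using the closed derived series, we see that the radical of $G^0$ has (P). It remains to treat the quotient $S$ of $G^0$ by its radical.

The center of $S$ is finite. In fact, since $R$ is decomposable, $G^0\cap R$ is the central subgroup of $R$, and so it is connected. Thus $S$ is covered by a Levi subgroup of $G^0/(G^0\cap R)$, which is a connected semisimple subgroup of $G/R$. Such subgroups have finite center, because $G/R$ is a finite cover of a matrix group.

On $S$, the automorphism $\varphi_T$ is the conjugation by some $a=\exp X$, where $\ad X$ has imaginary spectrum, and $V_k=(Va)^ka^{-k}$. We may take $V$ open. Let $X=X_e+X_n$ be the decomposition into commuting elliptic and nilpotent parts. By the Jacobson--Morozov theorem in the centralizer of $X_e$, there are $A$ and $X_n'$ commuting with $X_e$ such that
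$$[A,X_n]=2X_n,\qquad [A,X_n']=-2X_n',\qquad [X_n,X_n']=A.$$
(If $X_n=0$, take $A=X_n'=0$.) For $s>0$, the element $X-sX_n'$ is elliptic. As the center is finite, $Va$ therefore contains an element $b$ that generates a relatively compact group. Choose $l\geq1$ such that $b^{-l}$ lies in the neighborhood $Vab^{-1}$ of $e$. Then $e\in Vab^{l-1}\subset(Va)^l$. So $(Va)^l$ contains a ball $B_r$, and $(Va)^{lk}\supset B_{kr}$ for all $k$.

On the other hand, $\exp(kX_n)$ is the conjugate of $\exp X_n$ by $\exp(\frac12(\log k)A)$, so the distance from $e$ to $a^k$ is $O(\log k)$. Given $g\in S$, we get $ga^{lk}\in B_{kr}$ for large $k$, and hence $g\in V_{lk}$.
\end{proof}

\begin{remark}
The lemma needs a hypothesis on the center, which is why we did not quote it from \cite{DSPM}. Let the universal cover of $\mathrm{SL}(2,\R)$ act on the universal cover $\R$ of the projective line. Let $\varphi_T$ be the conjugation by a unipotent element $a$ with $a(0)=0$ and $a(s)>s$ for some $s<0$. If $V$ is small, the elements of $Va$ map $[s,\infty)$ into itself. Thus $g(0)\geq s$ for all $g\in V_k$ and all $k$.
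\end{remark}

\subsection{Control-affine systems}

Let $\Omega\subset\R^m$ be compact and convex with $0\in\inner\Omega$. The set $\UC$ of measurable functions $\R\to\Omega$ is compact and metrizable in the weak* topology. Smooth vector fields $f_0,\ldots,f_m$ on an $n$-dimensional manifold $M$ without boundary define the system
$$\dot x=f_0(x)+\sum_{j=1}^mu_j(t)f_j(x),\qquad u\in\UC.\eqno(\Sigma_M)$$
Its solutions $\phi(t,x,u)$ are taken on their maximal intervals, and are continuous in $(t,x,u)$ \cite[Chapter 4]{CK}. Let $\OC^+(x)$ be the set of points $\phi(t,x,u)$ with $t\geq0$ and $u\in\UC$. A set $C$ is {\it positively invariant} if $\OC^+(x)\subset C$ for all $x\in C$. The {\it Lie algebra rank condition} (LARC) holds at $x$ if the Lie algebra generated by $f_0,\ldots,f_m$ spans $T_xM$.

The following lemma is a local form of the results of Sontag \cite{Sontag} and Coron \cite{Coron} on controls and feedbacks with controllable linearization. We include a proof.

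\begin{lemma}
\label{box}
If $n\geq1$ and the LARC holds at $x$, there is a smooth chart $(-\varepsilon,\varepsilon)\times W$ centered at $x$, with $W$ an open ball of $\R^{n-1}$, in which
$$(t',y)\in\inner\OC^+\bigl((t,y)\bigr)\qquad\mbox{whenever }\;t<t'.$$
\end{lemma}

\begin{proof}
Consider the driftless system $\dot x=\sum_{j=0}^mv_j(t)f_j(x)$ and the open cone $\Gamma=\{(s,su):s>0,\ u\in\inner\Omega\}$. If a continuous control takes values in $\Gamma$, its trajectories are increasing reparametrizations of trajectories of $\Sigma_M$.

{\it Step 1: Regular pairs.} For a point $p$ and a smooth control $v$ with flow $\Phi_s$, put
$$b_j(s)=(d\Phi_s)_p^{-1}f_j(\Phi_s(p))\in T_pM,\qquad j=0,\ldots,m.$$
Call $(p,v)$ {\it regular} if the derivatives $b_j^{(i)}(0)$, $i\geq0$, span $T_pM$. The vector $b_j^{(i)}(0)$ is the value at $(0,p)$ of $\ad(\partial_t+\sum_lv_lf_l)^if_j$. In coordinates, it is a polynomial in finitely many derivatives of $v$ at $0$ and of the $f_l$ at $p$. So regularity is an open condition on these derivatives.

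The map sending a control to the endpoint at time $t>0$ of its trajectory from $p$ has differential
$$w\longmapsto(d\Phi_t)_p\int_0^t\sum_jw_j(s)b_j(s)\,ds$$
at $v$. This is onto exactly when the vectors $b_j(s)$, $s\in[0,t]$, span $T_pM$, whether $w$ ranges over $L^2$ or over continuous functions. In particular, it is onto if $(p,v)$ is regular.

{\it Step 2: There is a regular pair $(x,v)$ with $v(0)\in\Gamma$ and $\sum_jv_j(0)f_j(x)\neq0$.} Suppose first that the fields are analytic. By Krener's argument \cite{Krener}, some map
$$(t_1,\ldots,t_n)\longmapsto\rme^{t_nf_{j_n}}\circ\cdots\circ\rme^{t_1f_{j_1}}(x)$$
has rank $n$ at some point. This map is the restriction of the endpoint map at time $1$ to a space of step controls. The endpoint map is $C^1$ on an open subset of $L^2$, so it is a submersion at some polynomial control $v$. For this control the curves $b_j$ are analytic, and hence $(x,v)$ is regular.

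In the smooth case we use the nilpotent approximation \cite[Section 2.1]{Jean}. In privileged coordinates at $x$, with dilations $\delta_r$, the fields $r(\delta_{1/r})_*f_j$ converge with all derivatives, as $r\to0$, to polynomial fields satisfying the LARC at the origin. Take a control $v$ that is regular at the origin for the limit fields. For small $r$ it is regular for the rescaled fields, which means that $(x,rv)$ is regular for the original ones.

Thus some determinant formed by $n$ of the vectors $b_j^{(i)}(0)$ is a nonzero polynomial in a finite jet of $v$. The two conditions on $v(0)$ define an open set of jets, which is nonempty because the $f_j(x)$ do not all vanish. The polynomial is not identically zero on this set, and the claim follows.

{\it Step 3: The chart.} Let $\gamma$ be the trajectory of $v$ through $x$. Since $\dot\gamma(0)\neq0$, there is a smooth function $\sigma$ near $x$ with $\sigma(\gamma(t))=t$ for small $|t|$. Put $f=\sum_j(v_j\circ\sigma)f_j$. The integral curve of $f$ through $p$ is the trajectory of the control $v^p(t)=v(\sigma(\rme^{tf}p))$. The derivatives of $v^p$ at $0$ are continuous in $p$, and $v^x=v$ near $0$. We can therefore choose a flow box $(-\varepsilon,\varepsilon)\times W$ for $f$ in which $v\circ\sigma$ takes values in $\Gamma$ and all the pairs $(p,v^p)$ are regular.

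Let $p=(t,y)$ and $t<t'<\varepsilon$. The continuous controls uniformly close to $v^p$ on $[0,t'-t]$ take values in $\Gamma$. By Step 1, their endpoints fill a neighborhood of $(t',y)$.
\end{proof}

\subsection{Linear control systems and their chains}

A {\it linear control system} (LCS) on $G$ is a system
$$\dot g=\XC(g)+\sum_{j=1}^mu_j(t)Y^j(g),\qquad u\in\UC,\eqno(\Sigma_G)$$
with $\XC$ linear and the $Y^j\in\fg$ right-invariant. Its solutions are complete and satisfy
\begin{equation}
\label{prop}
\phi(t,gh,u)=\phi(t,g,u)\varphi_t(h).
\end{equation}
It induces a control-affine system on $G/Q$ for every closed $\varphi$-invariant subgroup $Q$. We denote by $\fh$ the smallest $\DC$-invariant subalgebra containing $Y^1,\ldots,Y^m$. The fields of the system generate the Lie algebra $\R\XC+\fh$, and $\XC(e)=0$. So the LARC holds on $G$ if and only if $\fh=\fg$, and it then holds on each $G/Q$.

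The sets $\AC_t=\{\phi(t,e,u):u\in\UC\}$, $t\geq0$, are compact and increasing, and $\AC_{t+s}=\AC_t\varphi_t(\AC_s)$. The points that can be reached from $e$, and those that can be steered to $e$, form the sets
$$\AC=\bigcup_{t\geq0}\AC_t\qquad\mbox{and}\qquad\AC^*=\bigcup_{t\geq0}\varphi_{-t}(\AC_t^{-1}).$$
Reversing time gives another LCS, and interchanges $G^+$ with $G^-$ and $\AC$ with $\AC^*$.

A {\it controlled $(\varepsilon,\tau)$-chain} from $x$ to $y$ consists of points $x_0,\ldots,x_k=y$ with $k\geq1$, controls $u_i\in\UC$ and times $T_i\geq\tau$, such that the {\it jumps}
$$v_0=x^{-1}x_0,\qquad v_{i+1}=\phi(T_i,x_i,u_i)^{-1}x_{i+1},\quad 0\leq i<k,$$
belong to $B_\varepsilon$. We write $x\rightsquigarrow y$ if such chains exist for all $\varepsilon,\tau>0$, and put
$$\RC^+(x)=\{y:x\rightsquigarrow y\},\qquad\RC^-(x)=\{y:y\rightsquigarrow x\}.$$
The usual definition requires $v_0=e$. It gives the same relation: by (\ref{prop}), the initial jump of a $(\delta,2\tau)$-chain can be replaced by the jump $\varphi_\tau(v_0)$ at time $\tau$. Our convention makes it plain that $\rightsquigarrow$ is closed and transitive, and that reversing time interchanges $\RC^+$ and $\RC^-$.

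\begin{definition}
A chain control set of $\Sigma_G$ is a nonempty subset of $G$ that is maximal with two properties: each of its points lies on a complete trajectory contained in it, and $x\rightsquigarrow y$ for any two of its points.
\end{definition}

Every statement below about $\RC^+$ has a counterpart for $\RC^-$, obtained by reversing time.

\begin{proposition}
\label{chains}
For any LCS on $G$:
\begin{itemize}
\item[(i)] $\RC^+(x)$ is closed and positively invariant, and $\RC^+(x)G^{+,0}=\RC^+(x)$;
\item[(ii)] if $\varphi_t(z)\in zG^0$ for all $t$, then $\RC^+(z)\subset\overline{\AC zG^{+,0}}$;
\item[(iii)] the chain control sets are the nonempty sets of the form $\RC^+(x)\cap\RC^-(x)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Closedness is clear. Let $x\rightsquigarrow y$. Prolonging the last piece of a chain by $u|_{[0,t]}$ gives a chain to $\phi(t,y,u)$, in which the last jump $v$ is replaced by $\varphi_t(v)$. This proves positive invariance.

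Let now $g\in G^+\cup G^0$ and $\varepsilon,\tau>0$. We can write
$$g=\varphi_{l\tau}(w_l)\cdots\varphi_\tau(w_1),\qquad w_i\in B_\varepsilon.$$
For $g\in G^+$, take $l$ large, $w_l=\varphi_{-l\tau}(g)$ and the other factors trivial. For $g\in G^0$, apply Lemma \ref{central} to $\varphi_{-\tau}(g^{-1})$. Choose $\delta\leq\varepsilon$ with $g^{-1}B_\delta g\subset B_\varepsilon$, and a $(\delta,(l+1)\tau)$-chain from $x$ to $y$. In its last piece, insert the jump $w_i$ at time $i\tau$ before the end, for $i=l,\ldots,1$. By (\ref{prop}), the endpoint of this piece gets multiplied on the right by $g$. We obtain an $(\varepsilon,\tau)$-chain from $x$ to $yg$.

(ii) We use the trapping argument of \cite[Section 3.2]{DSPM}. Let $W$ be a compact neighborhood of $e$ in $G^-$. Choose $\varepsilon$ with $B_{2\varepsilon}\subset G^{+,0}W$, and $\tau$ with $\varphi_t(W)\subset B_\varepsilon$ for $t\geq\tau$. By (\ref{prop}), an $(\varepsilon,\tau)$-chain from $z$ with total time $T$ and concatenated control $u$ ends at
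$$\phi(T,e,u)\varphi_T(z)c_k,\qquad\mbox{where }\;c_0=v_0,\quad c_{i+1}=\varphi_{T_i}(c_i)v_{i+1}.$$
If $c_i\in G^{+,0}W$, then $c_{i+1}\in G^{+,0}B_\varepsilon B_\varepsilon\subset G^{+,0}W$. So $\RC^+(z)\subset\AC zG^{+,0}W$ by induction, and $W$ is arbitrary.

(iii) Suppose that $E'=\RC^+(x)\cap\RC^-(x)$ is nonempty. By transitivity, it is a maximal set of mutually related points, and all such maximal sets have this form. So we only need a complete trajectory in $E'$ through a given $y\in E'$. Take $(1/k,k)$-chains from $y$ to $y$, with first points $y_k\to y$ and first controls $u_k$. Along a subsequence, $u_k\to u$. For $t\geq0$ we have $\phi(t,y_k,u_k)\to\phi(t,y,u)$, and the remaining parts of the chains show that $\phi(t,y,u)\rightsquigarrow y$. Together with (i), this gives $\phi(t,y,u)\in E'$. The negative half of the trajectory is found by reversing time.
\end{proof}

Since $e\rightsquigarrow e$, the identity lies in a chain control set, which we denote by $E$ from now on. By the proposition,
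\begin{equation}
\label{formula}
\RC^+(e)=\overline{\AC G^{+,0}},\qquad\RC^-(e)=\overline{\AC^*G^{-,0}},\qquad E=\RC^+(e)\cap\RC^-(e)=EG^0.
\end{equation}
The next lemma will reduce the other chain control sets to $E$. For control sets on semisimple groups, a related statement is proved in \cite{ADJZ}.

\begin{lemma}
\label{translates}
Let $F$ be a closed $\varphi$-invariant subgroup that normalizes $G^+$ and $G^-$, has identity component $G^0$, and has finitely many components. If a chain control set $E'$ meets $G^-FG^+\cap G^+FG^-$, then $E'=Ez$ for some $z\in F$.
\end{lemma}

\begin{proof}
Note that $\varphi_t(z)\in zG^0$ and $\overline{\AC zG^{+,0}}=\RC^+(e)z$ for $z\in F$. Take $x\in E'$ of the form $x=g^-z_2g^+=h^+z_1h^-$, with $g^\pm,h^\pm\in G^\pm$ and $z_1,z_2\in F$. By Proposition \ref{chains}(i), the set $\RC^+(x)$ contains $g^-z_2$, hence $\varphi_t(g^-)z_2$ for $t\geq0$, hence $z_2$, and hence $\RC^+(e)z_2$. Reversing time gives $z_1\rightsquigarrow x$. With Proposition \ref{chains}(ii), we get
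$$\RC^+(e)z_2\subset\RC^+(x)\subset\RC^+(z_1)\subset\RC^+(e)z_1.$$
Some power of $z_2z_1^{-1}$ lies in $G^0$, and the right translation by that power preserves $\RC^+(e)$. So these inclusions are equalities. In the same way, $\RC^-(x)=\RC^-(e)z_1=\RC^-(e)z_2$. Thus $E'=Ez_1$.
\end{proof}

\section{The main results}

We first prove two theorems on arbitrary control-affine systems, and then apply them to LCSs.

\subsection{Invariant sets of control-affine systems}

\begin{theorem}
\label{epigraph}
Let $C\subset M$ be a closed positively invariant set of $\Sigma_M$, and assume the LARC at the points of $\partial C$. Then every $x\in\partial C$ is the center of a smooth chart $(-\varepsilon,\varepsilon)\times W$ in which
$$C=\{(t,y):t\geq a(y)\},$$
where $W\subset\R^{n-1}$ is an open ball and $a:W\to(-\varepsilon,\varepsilon)$ is continuous. In particular, $C$ is a topological $n$-manifold with boundary $\partial C$.
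\end{theorem}

\begin{proof}
In the chart of Lemma \ref{box}, positive invariance gives
\begin{equation}
\label{strict}
(t,y)\in C\;\mbox{ and }\;t<t'\quad\Longrightarrow\quad(t',y)\in\inner C.
\end{equation}
As $(0,0)\in C\setminus\inner C$, we have $(\varepsilon/2,0)\in\inner C$ and $(-\varepsilon/2,0)\notin C$. After shrinking $W$, the same holds with any $y\in W$ in place of $0$. So $a(y)=\min\{t:(t,y)\in C\}$ is well defined, and $C$ is its epigraph. The function $a$ is lower semicontinuous because $C$ is closed. It is upper semicontinuous by (\ref{strict}).
\end{proof}

We say that the controls {\it shrink} $C$ to a point $x_*\in C$ if, for every compact $K\subset C$ and every neighborhood $U$ of $x_*$, there are $t\geq0$ and $u\in\UC$ such that $\phi(t,\cdot,u)$ is defined on $K$ and maps $K$ into $U$. We will need four results from the topology of manifolds.
\begin{itemize}
\item[(T1)] An increasing union of a sequence of open subsets homeomorphic to $\R^n$ is homeomorphic to $\R^n$ \cite{Brown61}.
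\item[(T2)] The boundary of a topological manifold has a collar \cite{Brown62}.
\item[(T3)] A locally flat $(n-1)$-sphere in $\R^n$ is mapped onto the unit sphere by some homeomorphism of $\R^n$ \cite{Brown60, Brown62}.
\item[(T4)] A closed topological $k$-manifold that is homotopy equivalent to $S^k$ is homeomorphic to $S^k$. This is classical for $k\leq2$, and is due to Perelman for $k=3$ (see \cite{MT}), Freedman for $k=4$ \cite{Freedman} and Newman for $k\geq5$ \cite{Newman}.
\end{itemize}

\begin{theorem}
\label{ball}
Let $C\subset M$ be a closed positively invariant set on which the LARC holds, and suppose that the controls shrink $C$ to a point. Then $\inner C\cong\R^n$. If $C$ is compact, then $C\cong\B^n$. If in addition $M=\R^n$, some homeomorphism of $\R^n$ maps $C$ onto $\B^n$.
\end{theorem}

\begin{proof}
The case $n=0$ is trivial, so let $n\geq1$. By Theorem \ref{epigraph}, the point $x_*$ has an open neighborhood $U$ with $U\cap\inner C\cong\R^n$, whether or not $x_*\in\partial C$. Let $K\subset\inner C$ be compact, and choose $t,u$ with $\phi(t,K,u)\subset U$. The maps $\phi(s,\cdot,u)$ are open, so $\phi([0,t],K,u)$ is a compact subset of $\inner C$. Multiply all the $f_j$ by a smooth function that equals $1$ on this set and has compact support in $\inner C$. For the control $u$, the time-$t$ map $h$ of the new system is a homeomorphism of $\inner C$, and
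$$K\subset h^{-1}(U\cap\inner C)\cong\R^n.$$
Taking a large ball in this copy of $\R^n$, we see that every compact subset of $\inner C$ lies in an open $n$-cell with compact closure in $\inner C$. So $\inner C$ is an increasing union of such cells, and (T1) gives $\inner C\cong\R^n$.

Suppose that $C$ is compact. Then $\partial C$ is a nonempty closed manifold, and it has a collar $\partial C\times[0,1)$ by (T2). Identify $\inner C$ with $\R^n$. The sets $A_r=\partial C\times(0,r)$ and the sets $A'_s=\{|x|>s\}$ form two bases of neighborhoods of infinity. Choose
$$A_{r_2}\subset A'_{s_2}\subset A_{r_1}\subset A'_{s_1}.$$
The inclusions $A_{r_2}\subset A_{r_1}$ and $A'_{s_2}\subset A'_{s_1}$ are homotopy equivalences. Hence $A'_{s_2}\subset A_{r_1}$ has a right and a left homotopy inverse. So $\partial C$ is homotopy equivalent to $S^{n-1}$, and it is a sphere by (T4).

The sphere $\partial C\times\{1/2\}$ is locally flat in $\inner C\cong\R^n$. It bounds the compact region $C\setminus(\partial C\times[0,1/2))$, which is homeomorphic to $C$ and is a ball by (T3). Finally, $\partial C$ is locally flat in $M$ by Theorem \ref{epigraph}, so (T3) also gives the last assertion.
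\end{proof}

We record two consequences outside the class of LCSs. For the second, let $G$ be noncompact and semisimple, and let $\mathcal S\subset G$ be a semigroup with nonempty interior. By San Martin and Tonelli \cite{SMT}, $\mathcal S$ has a unique invariant control set on each flag manifold, and this set is compact. Moreover, there is a flag manifold $\mathbb F_\Theta$, the {\it flag type} of $\mathcal S$, whose invariant control set $C_\Theta$ has two properties. Its preimage is the invariant control set of the maximal flag manifold, and the sets $h^kC_\Theta$ converge to a point for some $h\in\mathcal S$. The corresponding homotopy types are studied in \cite{SMS}.

\begin{corollary}
\begin{itemize}
\item[(a)] Let $x_*$ be an asymptotically stable equilibrium of $f_0$ at which the LARC holds. For the control range $\rho\Omega$ with $\rho>0$ small, $\overline{\OC^+(x_*)}\cong\B^n$.
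\item[(b)] Let $\mathcal S$ be the set reachable from the identity for a right-invariant control-affine system satisfying the LARC on a noncompact semisimple group with finite center. Then its invariant control set $C_\Theta$ on the flag type is homeomorphic to a closed ball.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take a compact sublevel set of a smooth strict Lyapunov function, contained in the domain of attraction and so small that the LARC holds on it. It is positively invariant for small $\rho$. So $\overline{\OC^+(x_*)}$ is compact, and the control $u=0$ shrinks it to $x_*$. In (b), the controls that produce the powers of $h$ shrink $C_\Theta$ to a point. In both cases Theorem \ref{ball} applies.
\end{proof}

\begin{remark}
The totally nonnegative Grassmannian is positively invariant for the system whose control fields are the matrix units $E_{i,i\pm1}$, whose drift is their sum, and whose controls satisfy $|u_j|\leq1$. The LARC holds, and the drift shrinks the set to a point by the Perron--Frobenius theorem. So Theorem \ref{ball} recovers the theorem of \cite{GKL} that this set is a ball.

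The proof in \cite{GKL} uses a flow that pushes the whole boundary into the interior. In our generality, no feedback need produce such a flow. For
$$\dot x_1=-x_1+u,\qquad\dot x_2=-x_2+x_1,\qquad\dot x_3=-x_3+(x_1-x_2)^2,$$
the ball $C=\overline{\OC^+(0)}$ lies in $\{x_3\geq0\}$. Every smooth feedback with values in $\Omega$ has an equilibrium in $C$, by Brouwer's theorem. This equilibrium has $x_3=0$, so it lies on $\partial C$.
\end{remark}

\subsection{Chain control sets as manifolds}

We return to the LCS $\Sigma_G$. Let $\pi_\pm:G\to M_\pm:=G/G^{\pm,0}$ be the projections, let $o_\pm=\pi_\pm(e)$, and put
$$\Pi=(\pi_+,\pi_-):G\longrightarrow M_+\times M_-.$$
The map $\Pi$ is $G$-equivariant, and its differential at $e$ is onto. So it is a submersion, its image is open, and $G\to\Pi(G)\cong G/G^0$ is a principal $G^0$-bundle. Likewise, $g\mapsto go_+$ is a diffeomorphism of $G^-$ onto an open subset of $M_+$, and it conjugates $\varphi_t$ to the flow of the induced drift.

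\begin{theorem}
\label{manifold}
If $G$ has finite semisimple center and $\Sigma_G$ satisfies the LARC, then every chain control set is a topological manifold with boundary, of dimension $\dim G$. In particular, it is the closure of its interior in $G$.
\end{theorem}

\begin{proof}
Let $E'=\RC^+(x)\cap\RC^-(x)$ be a chain control set, and put $C'_\pm=\pi_\pm(\RC^\pm(x))$. By Proposition \ref{chains}(i), we have $\RC^\pm(x)=\pi_\pm^{-1}(C'_\pm)$. So the sets $C'_\pm$ are closed, and
$$E'=\Pi^{-1}(C'_+\times C'_-).$$
The set $C'_+$ is positively invariant for the system induced on $M_+$, and $C'_-$ is positively invariant for the reversed system on $M_-$. By Theorem \ref{epigraph}, both are manifolds with boundary of full dimension, and hence so is their product. As $\Pi$ is a submersion, $E'$ is locally homeomorphic to $C'_+\times C'_-\times\R^{\dim G^0}$.
\end{proof}

In the rest of the paper we use the sets that correspond to $E$. By (\ref{formula}), these are the connected sets
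$$C_+=\overline{\AC o_+}\subset M_+,\qquad C_-=\overline{\AC^*o_-}\subset M_-,\qquad\mbox{and}\qquad E=\Pi^{-1}(C_+\times C_-).$$

\subsection{Locally controllable systems and semisimple groups}

We call $\Sigma_G$ {\it locally controllable} if $e\in\inner\AC_\tau$ for some $\tau>0$. This holds, for instance, if the vectors $\DC^iY^j$ span $\fg$. The property is preserved by reversing time. It implies the LARC, because $\AC$ lies in the connected subgroup with Lie algebra $\fh$.

The drift need not shrink $C_+$ to a point, so we will divide by a subgroup larger than $G^{+,0}$. Following the construction of a semigroup by Ayala and Da Silva \cite{AyDSsemi}, define
$$Q^+=\bigcap_{t\in\R}\varphi_t(\overline{\AC}),\qquad Q^-=\bigcap_{t\in\R}\varphi_t(\overline{\AC^*}).$$

\begin{lemma}
\label{semigroup}
Let $\Sigma_G$ be locally controllable. Then $Q^+$ is a closed $\varphi$-invariant semigroup containing $G^{+,0}$, and
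$$\overline{\AC}\,Q^+=\overline{\AC}=\RC^+(e),\qquad\inner\overline{\AC}=\AC.$$
If $C_+$ is compact, then $Q^+$ is a group.
\end{lemma}

\begin{proof}
For $q\in Q^+$ and $t\geq0$ we have $\phi(t,e,u)q=\phi(t,\varphi_{-t}(q),u)\in\overline{\AC}$. Hence $\overline{\AC}Q^+=\overline{\AC}$. In particular $Q^+Q^+$ is a $\varphi$-invariant subset of $\overline{\AC}$, so $Q^+$ is a semigroup. Lemma \ref{central}, with $V=\AC_\tau\cap G^0$ and $T=\tau$, gives $G^0\subset\AC$. Also $G^+\subset\bigcup_{t\geq0}\varphi_t(\AC_\tau)\subset\AC$. So $G^{+,0}\subset Q^+$, and (\ref{formula}) gives $\RC^+(e)=\overline{\AC}$.

The set $\AC$ is open, since $\AC_t\varphi_t(\AC_\tau)\subset\AC$. Let $x\in\inner\overline{\AC}$. By Lemma \ref{box} for the reversed system, the set of points that can be steered to $x$ has interior points arbitrarily near $x$. It therefore meets $\AC$, and $x\in\AC$.

Assume that $C_+$ is compact. Then $Q^+$ is the product of a compact set and $G^{+,0}$. So its image $\widehat Q$ in $\widehat G=G/R$ is a closed semigroup containing $\widehat G^{+,0}$. The derivation induced on $\fg/\fr$ is inner, so the Lie algebra of $\widehat G^{+,0}$ is parabolic. The Iwasawa decomposition gives $\widehat G=K\widehat G^{+,0}$, where the subgroup $K$ is compact because the center is finite. Thus $\widehat Q=(\widehat Q\cap K)\widehat G^{+,0}$. A closed subsemigroup of a compact group is a group, and it follows that $\widehat Q$ is a group.

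Given $q\in Q^+$, we can therefore find $q'\in Q^+$ with $qq'\in R$. Write $qq'=rp$ with $r\in R^-$ and $p\in R^{+,0}$. Then $r\in Q^+$, so $\varphi_t(r)o_+\in C_+$ for all $t\in\R$. The set $R^-o_+=Ro_+$ is closed in $M_+$, being a fiber of $M_+\to\widehat G/\widehat G^{+,0}$. Hence the whole $\varphi$-orbit of $r$ is relatively compact in $R^-$, which forces $r=e$. So $q^{-1}=q'p^{-1}\in Q^+$.
\end{proof}

For a locally controllable system we thus have $\inner E=\AC\cap\AC^*$. By Theorem \ref{manifold}, $E$ is then the closure of the control set around the identity.

\begin{proposition}
\label{subgroup}
Let $\Sigma_G$ be locally controllable, and suppose that $C_+$ and $C_-$ are compact. Then $L=Q^+\cap Q^-$ is a closed connected subgroup containing $G^0$, and
$$E\cong L\times(\B^k\setminus Z),\qquad\inner E\cong L\times\R^k,$$
where $k=\dim G-\dim L$ and $Z$ is a closed subset of $\partial\B^k$.
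\end{proposition}

\begin{proof}
By Lemma \ref{semigroup} and its reversed form, $Q^\pm$ are closed $\varphi$-invariant subgroups. Consider the compact sets
$$D_+=\overline{\AC}/Q^+\subset G/Q^+,\qquad D_-=\overline{\AC^*}/Q^-\subset G/Q^-,$$
whose interiors are $\AC/Q^+$ and $\AC^*/Q^-$. The set $D_+$ is positively invariant. Its images under the flow of the drift decrease, and their intersection is the base point, by the definition of $Q^+$. So the drift shrinks $D_+$ to this point, and $D_+$ is a closed ball of full dimension by Theorem \ref{ball}. The same holds for $D_-$.

The $G^-$-orbit of the base point of $G/Q^+$ is open and invariant under the drift. It must therefore contain $D_+$, that is, $\overline{\AC}\subset G^-Q^+$. Let $a\in\overline{\AC}$ and $b\in\AC^*$, and write $b^{-1}=\varphi_{-t}(c)$ with $c\in\AC_t$. Then
\begin{equation}
\label{transversal}
b^{-1}a=\varphi_{-t}\bigl(c\,\varphi_t(a)\bigr)\in\varphi_{-t}(\overline{\AC})\subset G^-Q^+.
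\end{equation}
If $b^{-1}a\in g^-Q^+$ with $g^-\in G^-$, then $g=bg^-$ satisfies $gQ^+=aQ^+$ and $gQ^-=bQ^-$.

The map $\Pi':G\to G/Q^+\times G/Q^-$ is a principal $L$-bundle over its open image, and $E=\overline{\AC}\cap\overline{\AC^*}$ is the preimage of $D_+\times D_-$. We have just shown that the image contains $D_+\times\inner D_-$. Hence $\Pi'(E)$ is the ball $D_+\times D_-$ with a closed subset of its boundary removed. This space is contractible, so the bundle is trivial over it, and both homeomorphisms follow. Finally, $\inner E=\AC\cap\AC^*$ is a union of closed trajectories through $e$. So it is connected, and hence so is $L$.
\end{proof}

\begin{theorem}
\label{semisimple}
Let $\Sigma_G$ be a locally controllable LCS on a connected semisimple Lie group with finite center. Then all its chain control sets are right translates of $E$, and are homeomorphic to
$$L\times(\B^k\setminus Z).$$
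Here $L\supset G^0$ is the identity component of a Levi factor of a parabolic subgroup, $k=\dim G-\dim L$, and $Z$ is a closed subset of $\partial\B^k$.
\end{theorem}

\begin{proof}
Write $\DC=\ad X$, and let $X_h$ be the hyperbolic part of $X$. Choose a system of simple restricted roots such that $X_h$ lies in the closed positive chamber. Then $\fg^\pm\oplus\fg^0$ are opposite parabolic subalgebras. For the structure theory used here, see \cite[Chapter VII]{Knapp}. The manifolds $M_\pm$ are compact, so Proposition \ref{subgroup} describes $E$.

The Lie algebra of $Q^+$ is a standard parabolic subalgebra $\fp_\Theta$, and that of $Q^-$ is the opposite $\fp^-_{\Theta'}$ of a standard one, where $\Theta$ and $\Theta'$ are sets of simple roots. The set $\AC^*=\inner\overline{\AC^*}$ contains $e$ and is invariant under right translations by $Q^-$. So (\ref{transversal}) gives
$$Q^-\subset G^-Q^+\subset G^-P_\Theta,$$
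where $P_\Theta$ is the normalizer of $\fp_\Theta$. If $\alpha\in\Theta'$, then $Q^-$ contains a representative of the reflection in $\alpha$. By the inclusion above, it projects into the open Bruhat cell of $G/P_\Theta$, which happens only if $\alpha\in\Theta$. Reversing time gives $\Theta\subset\Theta'$ as well. So the Lie algebra of $L$ is the Levi factor $\fp_\Theta\cap\fp_\Theta^-$.

The centralizer $F$ of $X_h$ in $G$ satisfies the hypotheses of Lemma \ref{translates}, and the sets $G^-FG^+$ and $G^+FG^-$ are open and dense. By Theorem \ref{manifold}, every chain control set meets their intersection, and so it is a right translate of $E$.
\end{proof}

\begin{example}
The set $Z$ can be nonempty. On $G=\mathrm{PSL}(2,\R)$, consider
$$\dot g=Xg-gX+uYg,\qquad X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Y=\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\quad|u|\leq\tfrac12.$$
The vectors $Y,\DC Y,\DC^2Y$ span $\fg$. Both $M_+$ and $M_-$ are the projective line. In terms of the slope $s$, the induced system is $\dot s=-2s+u(1-s)^2$, with $o_+=0$ and $o_-=\infty$. So $C_+=[-1,3-2\sqrt2]$, and $C_-$ is the arc from $3+2\sqrt2$ through $\infty$ to $-1$. The image of $\Pi$ consists of the pairs of distinct points. Hence $E$ is the product of $L=G^0\cong\R$ and a closed square with one vertex removed.
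\end{example}

\subsection{The product of the central subgroup and a ball}

In this subsection no rank condition is assumed. We put
$$d=\dim\fh^++\dim\fh^-.$$
Under the LARC, this is $\dim G-\dim G^0$.

\begin{proposition}
\label{product}
Suppose that $C_+\times C_-\subset\Pi(G)$. Then $E\cong G^0\times C_+\times C_-$. Each $C_\pm$ is a topological manifold with boundary whose interior is homeomorphic to $\fh^\mp$, and it is a closed ball if it is compact.
\end{proposition}

\begin{proof}
From $C_+\times\{o_-\}\subset\Pi(G)$ we get $C_+\subset G^{-,0}o_+=G^-o_+$. Let $M'=\exp(\fh^-)o_+$. This is a closed submanifold of $G^-o_+$, diffeomorphic to $\fh^-$ and invariant under the drift. For $h\in\exp\fh^-$ and $Y\in\fh$, the field induced by $Y$ on $M_+$ has the value
$$h_*(d\pi_+)_e\bigl(\Ad(h^{-1})Y\bigr)$$
at $ho_+$. We have $\Ad(h^{-1})\fh=\fh$ and $(d\pi_+)_e\fh=(d\pi_+)_e\fh^-$. So, as $Y$ varies, these values fill exactly $T_{ho_+}M'$. Thus the system restricts to $M'$, and it satisfies the LARC there.

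The forward trajectories from $o_+$ remain in $G^-o_+$, and hence in $M'$. So $C_+$ is a closed positively invariant subset of $M'$, and the drift shrinks it to $o_+$. Theorems \ref{epigraph} and \ref{ball} give the assertions about $C_+$, and those about $C_-$ follow by reversing time.

By (T2), a manifold is homotopy equivalent to its interior, so $C_+\times C_-$ is contractible. The principal $G^0$-bundle $E\to C_+\times C_-$ is therefore trivial.
\end{proof}

The next lemma extends the boundedness results of \cite{AyDS, DSchain}. As in those papers, the contraction is used on one layer of the nilradical at a time.

\begin{lemma}
\label{bounded}
If $G/N$ is compact, then $G$ is decomposable and $C_\pm$ are compact. If $G^0$ is compact, then $G/N$ is compact.
\end{lemma}

\begin{proof}
Let $G^0$ be compact. The hyperbolic part of the derivation induced on $\fg/\fr$ is $\ad X_h$, with $X_h$ in the image of $\fg^0$. Compactness forces $X_h=0$, so $\fg^\pm\subset\fr$. Derivations map $\fr$ into $\fn$, so $\fg^\pm=\DC\fg^\pm\subset\fn$. Hence $G=NG^0$, and $G/N$ is compact.

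Suppose now only that $G/N$ is compact. A flow of automorphisms of a compact connected group is inner, and so has imaginary spectrum. Thus again $\fg^\pm\subset\fn$ and $G=NG^0$. Since $N$ is decomposable, so is $G$, and $g\mapsto go_+$ identifies $G^-$ with $M_+$.

We show by induction on $\dim G$ that $\AC o_+$ is relatively compact. There is nothing to prove if $N$ is trivial. Otherwise, let $\fz\neq0$ be the center of $\fn$. The subgroup $\exp\fz$ is closed, normal and $\varphi$-invariant, and $G/\exp\fz$ satisfies the same hypothesis as $G$. By induction there is a compact set $K\subset G^-$, containing $e$, with
$$\AC o_+\subset K\exp(\fz)o_+=\exp(\fz^-)Ko_+.$$
The group $G=NG^0$ preserves $\fz^-$ and acts on it through the compact group $G/N$. Fix an invariant norm on $\fz^-$, and $T>0$ such that $\rme^{T\DC}$ has norm at most $1/2$ on $\fz^-$.

Any point of $\AC$ is a term of a sequence $x_0=e$, $x_{i+1}=a_i\varphi_T(x_i)$, with $a_i\in\AC_T$. Write $x_io_+=\exp(\xi_i)k_io_+$ with $\xi_i\in\fz^-$, $k_i\in K$ and $\xi_0=0$. Then
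$$\exp\bigl(\xi_{i+1}-\Ad(a_i)\rme^{T\DC}\xi_i\bigr)k_{i+1}o_+=a_i\varphi_T(k_i)o_+.$$
The right-hand side lies in the compact set $\AC_T\varphi_T(K)o_+$. So there is a constant $c$, independent of the sequence, such that $|\xi_{i+1}|\leq\frac12|\xi_i|+c$. Hence $|\xi_i|\leq2c$ for all $i$, and $C_+$ is compact. Reversing time, so is $C_-$.
\end{proof}

\begin{theorem}
\label{main}
Let $\Sigma_G$ be an LCS on a connected Lie group with finite semisimple center. Let $E$ be its chain control set through the identity, and $d=\dim\fh^++\dim\fh^-$.
\begin{itemize}
\item[(a)] If $E/G^0$ is compact, then $E\cong G^0\times\B^d$.
\item[(b)] The quotient $E/G^0$ is compact if $G/N$ is compact, and in particular if $G^0$ is compact or $G$ is nilpotent. It is also compact if $\Omega$ is replaced by $\rho\Omega$ with $\rho>0$ small enough.
\item[(c)] If $G$ is decomposable, and in particular if it is solvable, then $E$ is the only chain control set. It is homeomorphic to the product of $G^0$ and a topological manifold with boundary whose interior is homeomorphic to $\R^d$.
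\end{itemize}
\end{theorem}

\begin{proof}
(a) The set $\Pi(E)=(C_+\times C_-)\cap\Pi(G)$ is nonempty and open in the connected space $C_+\times C_-$. It is also compact, being homeomorphic to $E/G^0$. So it equals $C_+\times C_-$, and Proposition \ref{product} applies with $C_\pm$ compact.

(c) Given $a,b\in G$, write $b^{-1}a\in g^-G^{+,0}$ with $g^-\in G^-$. Then $\Pi(bg^-)=(ao_+,bo_-)$. So $\Pi$ is onto, and Proposition \ref{product} applies. Uniqueness follows from Lemma \ref{translates} with $F=G^0$.

(b) If $G/N$ is compact, then $\Pi$ is onto and $C_\pm$ are compact by Lemma \ref{bounded}. So $E/G^0\cong C_+\times C_-$ is compact. For the second assertion, note that $o_+$ is a hyperbolic sink of the drift on $M_+$, and $o_-$ is a hyperbolic sink of the reversed drift on $M_-$. Choose compact sublevel sets $U_\pm$ of quadratic Lyapunov functions at these points, so small that $U_+\times U_-\subset\Pi(G)$. For small $\rho$ they are positively invariant for the respective systems. Then $C_\pm\subset U_\pm$, and again $E/G^0\cong C_+\times C_-$ is compact.
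\end{proof}

In the setting of \cite{DSchain}, the position of $E$ inside $G$ is determined as well: in suitable topological coordinates, $E$ is the product of $G^0$ and a convex set.

\begin{corollary}
On a group with finite semisimple center, $E$ is compact if and only if $G^0$ is compact. In that case $E$ is the only chain control set, and there is a homeomorphism
$$G\longrightarrow G^0\times\fg^-\times\fg^+$$
that maps $E$ onto the product of $G^0$ and the closed unit balls of $\fh^-$ and $\fh^+$.
\end{corollary}

\begin{proof}
The closed subgroup $G^0$ is contained in $E$ by (\ref{formula}), so it is compact if $E$ is. Conversely, let $G^0$ be compact. Lemma \ref{bounded} and Theorem \ref{main} show that $E$ is compact and is the only chain control set. Moreover, $\Pi$ is a trivial bundle over $M_+\times M_-$, which the exponential map identifies with $\fg^-\times\fg^+$. By the proof of Proposition \ref{product}, the sets $C_\pm$ lie in the subspaces $\fh^\mp$. By the last assertion of Theorem \ref{ball}, homeomorphisms of these subspaces carry $C_\pm$ onto the unit balls. Their products with the identity maps of linear complements, composed with the trivialization, give the required homeomorphism.
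\end{proof}

\end{document}
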